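# Secure State Estimation under Random Fake-data Flooding of All Sensors: A Data-Rate Theorem with Corrupted Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the state of a continuous-time linear Gaussian system can be estimated, with an error bounded in probability, if all $m$ sensor channels are flooded with fake measurements and up to $p$ of them are also rewritten by an attacker. The sensors sample at Poisson times, the noises are nondegenerate, and the flood is a homogeneous Poisson process of known intensity. If the attacker can back-date time-stamps only by a bounded amount, secure estimation is possible if and only if any $m-p$ sensors can track the state through the flood and any $m-2p$ sensors make the system detectable. If back-dating is unbounded, any $m-2p$ sensors must be able to track. For sufficiently small process noise, a sensor set can track if and only if, on every unstable invariant subspace, the explicit information rates of the sensors that see it add up to more than its expansion rate. For scalar sensors, we also characterize the configurations that withstand every flood intensity, and show that they achieve bounded error covariance.

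## I. Introduction

Sensors in power grids, vehicles and other cyber-physical systems report at irregular times, through packets that carry an index, a time-stamp and a value. Li, Nguyen, Teixeira, Mo and Johansson [1] pointed out that this creates a new attack. Since the fusion center does not know when to expect a packet, an adversary can add packets, besides altering, re-stamping or blocking the real ones. The estimator in [1] and its successor [2] require all four attacks to be confined to $p$ sensors. They also assume $2p$-sparse observability and eigenvalues of geometric multiplicity one.

Adding a packet, however, only requires access to the network, so it may happen on every channel. No sensor is then clean, and sparse observability does not decide whether estimation is possible. This paper finds the condition that does, for random flooding of all channels combined with arbitrary manipulation of $p$ channels.

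**Related works:** Redundancy of order $2p$ is the standard condition for secure estimation [3], [4], with detectability in place of observability when only a bounded error is required [5]. These results assume that the remaining sensors deliver authentic data only.

Random false measurements are called clutter in target tracking, where approximate Riccati equations predict the performance of particular filters [6]. Transitions of the optimal Bayesian tracker have been studied on trees and for diffusing targets, largely by methods of statistical physics [7]–[10]. The associated random measure is a directed polymer in a Poisson environment [11]. To our knowledge, this literature treats neither corrupted sensors nor thresholds for sensors with different observable subspaces.

Our explicit condition has the form of the multi-sensor data-rate theorem of Matveev and Savkin [12], although the sensors here perform no encoding. Rate regions with Byzantine sensors appear in source coding [13]. In channel coding, delaying the adversary can halve the cost of its corruptions [14]. We find a similar effect in state estimation.

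The contributions are as follows.

1. We give necessary and sufficient conditions for secure estimation under flooding, for an arbitrary system matrix. With bounded back-dating, the attacker removes the information of only $p$ sensors. Redundancy $2p$ is needed for detectability alone, because a sensor too weak to find the state can still check a prediction of it.
2. We give an exact criterion for a sensor set to track the state. An explicit data-rate form of it is always necessary, and is sufficient for small process noise.
3. We characterize the sets of scalar sensors that track at every flood intensity. We also show that, under $2p$-sparse detectability, sampling rates growing as the square root of the flood intensity give bounded error covariance.

The estimators use exact Bayesian filters, and no computational efficiency is claimed. For exponentially unstable plants, the exact thresholds concern boundedness in probability, and the condition for bounded covariance is only sufficient.

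*Notations:* $|\cdot|$ is the Euclidean norm or the cardinality, and $\|\cdot\|_\alpha$ is the $L^\alpha$ norm. $\mathrm{KL}$ is relative entropy and $I(\cdot\,;\cdot)$ is mutual information. Positive constants $c,c',c_\alpha$ may change from line to line. They never depend on time or on the attack.

## II. Problem Formulation and Preliminaries

This section introduces the measurement model, the attacks and the estimation problem.

### A. Asynchronous measurements

Consider the system
$$dx=Ax\,dt+Q^{1/2}dW,\qquad x(0)=0,\qquad x(t)\in\mathbb R^n, \tag{1}$$
where $W$ is a standard Wiener process. Any known initial state reduces to this case. Sensor $i\in\mathcal I=\{1,\dots,m\}$ sends *authentic packets* $(i,t,y)$ with
$$y=C_ix(t)+v\in\mathbb R^{q_i},\qquad v\sim\mathcal N(0,R_i).$$
The density of $v$ is denoted by $\varphi_i$.

**Assumption 1.** $Q\succ0$, $R_i\succ0$ and $m>2p$. Sensor $i$ samples at the points of a Poisson process of rate $\nu_i>0$. All noises and sampling processes are independent.

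This assumption is in force throughout.

### B. Flooding, measurement-data and time-stamp manipulation

**Definition 1 (flooding).** Every channel $i$ also carries *fake packets*. Their pairs $(t,y)$ form an independent Poisson process on $\mathbb R_{>0}\times\mathbb R^{q_i}$ of known constant intensity $\kappa_i>0$. The stream $Y_i$ is the unlabeled union of the authentic and fake packets. $Y_S^t$ denotes the streams of $S\subseteq\mathcal I$ up to time $t$.

This is the usual clutter model, and it idealizes the random fake data simulated in [1]. Some restriction on the flood is unavoidable. An attacker free to insert anything on all channels could add the packets of an independent copy of (1), which defeats every estimator unless $A$ is Hurwitz.

Let $\mathcal F_t$ be generated by $W$ and all labeled packets up to time $t$, together with the attacker's independent private randomness.

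**Definition 2 (attack with look-ahead $d\in[0,\infty]$).** The attacker fixes an unknown set $\mathcal C\subset\mathcal I$ with $|\mathcal C|\le p$. It replaces the streams of $\mathcal C$ by arbitrary locally finite sets of packets. The packets with time-stamps at most $t$ must be $\mathcal F_{t+d}$-measurable. Sensors outside $\mathcal C$ are called *benign*.

The attacker may thus alter, re-stamp, block and generate packets, as in [1]. Look-ahead comes from back-dating. If the buffer accepts delays up to $d$, a packet stamped $t$ can be composed at time $t+d$. The case $d=\infty$ also covers an attacker who knows the flood in advance.

### C. Secure estimation problem

**Problem 1.** Find an estimator $\hat x(t)$, using the received packets with time-stamps at most $t$, such that
$$\lim_{r\to\infty}\ \sup_{t\ge0}\ \sup_{\text{attacks}}\ \mathbb P\big(|\hat x(t)-x(t)|>r\big)=0,$$
where the attacks have look-ahead $d$. Such an estimator is called *$d$-secure*.

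**Definition 3.** Consider the flooded streams with no corrupted sensor. A set $S$ *tracks* a linear function of $x$ if some estimator of it from $Y_S^t$ has an error bounded in probability, uniformly in $t$. It *loses* the function if, for every $r$, the best achievable probability of an error at most $r$ tends to zero as $t\to\infty$.

We call $S$ *detectable* if $(A,C_S)$ is detectable, where $C_S$ stacks the $C_i$, $i\in S$. The system is *$s$-sparse trackable* if every set of $m-s$ sensors tracks $x$, and *$s$-sparse detectable* if every such set is detectable.

## III. Secure Estimation Design

We first introduce the information quantities. We then present the estimator and the main results.

### A. Preliminaries on subspaces and information rates

Let $O_i$ be the observability matrix of $(A,C_i)$. Put $V_S=\bigcap_{i\in S}\ker O_i$, with $V_\varnothing=\mathbb R^n$. The process $x\bmod V_S$ again has the form (1), with nondegenerate noise. Let $h_S$ be the sum of the positive real parts of the eigenvalues of $A|_{V_S}$, and let $h=h_\varnothing$.

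Let $\mathbb U$ be the spectral subspace of $A$ for the closed right half-plane, and let $\Pi$ be the spectral projection onto it. The Gaussian process $x-\Pi x$ has bounded covariance. If $S$ is detectable, then $\Pi x$ is a linear function of $(O_ix)_{i\in S}$.

Define the *information rate* of a sensor and the *margin* of a sensor set by
$$D_i=\int\Big[(\kappa_i+\nu_i\varphi_i)\log\Big(1+\frac{\nu_i\varphi_i}{\kappa_i}\Big)-\nu_i\varphi_i\Big]dy,\qquad D(S)=\sum_{i\in S}D_i, \tag{2}$$
$$M(S)=\min_V\Big\{\sum_{i\in S:\ C_iV\ne0}D_i-\operatorname{tr}(A|_V)\Big\}. \tag{3}$$
Here $V$ ranges over the nonzero $A$-invariant subspaces of $\mathbb U$, and an empty minimum is $+\infty$. Equivalently,
$$M(S)=\min\{D(S\setminus J)-h_J:\ J\subseteq S\text{ not detectable}\}. \tag{4}$$
To compare the two minima, take $V=V_J\cap\mathbb U$ in one direction and $J=\{i\in S:C_iV=0\}$ in the other. In particular, $M(S)>0$ implies that $S$ is detectable.

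Two constructions will be used repeatedly.

*Restart.* Subtract $e^{A(t-s)}x(s)$ from the state after time $s$, and subtract the corresponding outputs from the packet values. This gives a copy of the model that is independent of $\mathcal F_s$.

*Splitting.* Let $V$ be $A$-invariant, and let $E\prec Q$ be a small positive multiple of the orthogonal projector onto $V$. Then $x=x^\circ+z$, where $z\in V$ and $x^\circ$ are independent solutions of (1) with noise covariances $E$ and $Q-E$. This splitting is causal: drive $z$ by $EQ^{-1/2}W+(E-EQ^{-1}E)^{1/2}W''$, with $W''$ an independent Wiener process.

Let $\mathbb P^0$ be the law of the flood alone. For a portion $Y$ of the streams and a random variable $G$, put
$$\mathsf K(Y\mid G)=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y\mid G)\,\|\,\mathbb P^0\big)=\mathsf K(Y)+I(Y;G).$$
Further conditioning increases $\mathsf K$. Conditioning on a discrete variable increases it by at most the entropy of that variable. For disjoint portions, $\mathsf K(Y,Y'\mid G)=\mathsf K(Y\mid G)+\mathsf K(Y'\mid Y,G)$. Taking $G$ to be the path $x$ gives
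$$K_S(t):=\mathsf K(Y_S^t)=tD(S)-I(x;Y_S^t). \tag{5}$$
By restart, $K_S$ is subadditive. Hence the *evidence rate*
$$\mathcal E(S)=\lim_{t\to\infty}K_S(t)/t=\inf_{t>0}K_S(t)/t$$
exists. It is nondecreasing in $S$, and $\mathcal E(\varnothing)=0$.

**Lemma 1.** Let $Y$ be the stream of sensor $i$ over a bounded time interval, and let $G$ be independent of its fake packets. Suppose that a region of pairs $(t,y)$ in this interval is determined by $G$, has fixed volume $v$, and contains on average at least $a>0$ authentic packets. Then
$$\mathsf K(Y\mid G)\ge\min\{a/2,\ a^2/(4\kappa_iv)\}.$$

*Proof.* Apply the variational inequality $\mathrm{KL}(\mu\|\mu_0)\ge\int f\,d\mu-\log\int e^fd\mu_0$, with $f$ equal to $\theta$ times the number of packets in the region. For $0\le\theta\le1$,
$$\mathsf K(Y\mid G)\ge\theta(\kappa_iv+a)-\kappa_iv(e^\theta-1)\ge\theta a-\kappa_iv\theta^2.$$
Take $\theta=\min\{1,a/(2\kappa_iv)\}$. ∎

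**Lemma 2.** Suppose that $\mathcal E(S)>\mathcal E(S\setminus\{i\})$ for every $i\in S$. Then $S$ tracks $x\bmod V_S$, with all moments of $\log(1+|\text{error}|)$ bounded in time. If $A$ has no eigenvalue with positive real part on $\mathbb R^n/V_S$, all moments of the error itself are bounded.

*Proof.* See Appendix A. ∎

For detectable $S$, let $F_S=\sum_{i\in S}\nu_iC_i^\top R_i^{-1}C_i$. Let $X_S\succ0$ be the stabilizing solution of $AX+XA^\top+Q-XF_SX=0$, and put
$$\eta_S=\tfrac12\operatorname{tr}(F_SX_S)-h.$$

**Lemma 3.**

(a) If $S$ tracks $x\bmod V_S$ and $J\subseteq S$, then $\mathcal E(S)-\mathcal E(J)\le D(S\setminus J)-(h_J-h_S)$.

(b) If $S$ is detectable, then $\mathcal E(S)\ge D(S)-h-\eta_S$. Moreover, $\eta_S\to0$ as $Q\to0$.

*Proof.* See Appendix B. ∎

### B. Secure estimation by checking predictions

Let $d$ be finite, and round it up to an integer. A *candidate* is a set $P$ of $p$ sensors suspected of being corrupted. Let $\xi_P[k]\in\mathbb U$ be the output at integer time $k$ of the tracker for $\mathcal I\setminus P$ given by Theorem 2 below, applied to the received packets. Set $\xi_P[k]=0$ if $k\le0$ or if the tracker is undefined on these data.

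For each level $j\ge1$, put
$$r_j=2^j,\qquad \ell_j=r_j^{\,1+\max_iq_i},\qquad b_j=\begin{cases}r_j,&h=0,\\ e^{r_j},&h>0.\end{cases}$$
The *gate* of candidate $P$ for sensor $i\notin P$ in block $k$ is
$$\big\{(\tau,y):\ k<\tau\le k+1,\ \ |y-C_ie^{A(\tau-k+d)}\xi_P[k-d]|\le r_j\big\}. \tag{6}$$
Its volume $v_{ij}$ is deterministic. Because of the delay $d$, the gate is $\mathcal F_k$-measurable under every attack. The attacker therefore cannot steer it toward fake packets on a benign channel.

**Algorithm 1** (estimate at time $t$, with $N=\lfloor t\rfloor$).

1. Declare that $P$ *passes level $j$* if both tests hold.
   - (T1) $|\xi_P[k+1]-e^A\xi_P[k]|\le b_j$ for $N-\ell_j-d\le k<N$.
   - (T2) If $N\ge\ell_j$, then for each $i\notin P$ the gates of the blocks $N-\ell_j\le k<N$ contain in total at least $(\kappa_iv_{ij}+\nu_i/2)\ell_j$ received packets of sensor $i$.
2. Let $j(P)$ be the least $j$ such that $P$ passes every level $j'\ge j$.
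3. Choose $\hat P$ minimizing $j(P)$, and output $\hat x(t)=e^{A(t-N)}\xi_{\hat P}[N]$.

At any given time, all sufficiently high levels are passed automatically, so $j(P)$ is finite.

### C. Main result

Define $M_s=\min_{|S|=m-s}M(S)$. It is obtained from (3), with $S=\mathcal I$, by omitting the $s$ largest terms of each sum.

**Theorem 1 (secure estimation under flooding).** Under Assumption 1 and Definitions 1–2, the following hold.

(a) For $d<\infty$, a $d$-secure estimator exists if and only if the system is $p$-sparse trackable and $2p$-sparse detectable. Algorithm 1 is then $d$-secure.

(b) An $\infty$-secure estimator exists if and only if the system is $2p$-sparse trackable.

(c) For every $Q$, $s$-sparse trackability implies $M_s>0$. There is $\bar q>0$, depending on the other system parameters, such that the converse holds whenever $\|Q\|<\bar q$.

(d) If $h=0$, the secure estimators in (a) and (b) can be chosen with all error moments bounded, uniformly in time and in the attack.

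For small process noise, the conditions are therefore
$$\boxed{\ d<\infty:\ \ M_p>0\ \text{ and }\ 2p\text{-sparse detectability};\qquad d=\infty:\ \ M_{2p}>0.\ }$$
As the flood vanishes, every $D_i$ tends to infinity, and both conditions reduce to $2p$-sparse detectability.

The proof rests on two facts.

1. A detectable sensor set tracks exactly when each member adds to its evidence rate.
2. A benign sensor rejects a persistently wrong prediction, however small its information rate is.

The next two theorems establish the first fact and its explicit form.

**Theorem 2.** Let $i\in S$. If $\mathcal E(S)>\mathcal E(S\setminus\{i\})$, then $S$ tracks $O_ix$. Otherwise $S$ loses $O_ix$.

The set $S$ tracks $x$ if and only if it is detectable and this strict inequality holds for all $i\in S$. Otherwise it loses $x$. When $S$ tracks $x$, there is a $\mathbb U$-valued tracker $\xi$ such that, for all $\alpha>0$ and $r\ge2$,
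$$\sup_t\mathbb P(|\xi(t)-x(t)|>r)\le\begin{cases}c_\alpha r^{-\alpha},&h=0,\\ c_\alpha(\log r)^{-\alpha},&h>0.\end{cases} \tag{7}$$

*Proof.* Choose a minimal $J^*\subseteq S$ with $\mathcal E(J^*)=\mathcal E(S)$. By Lemma 2, $J^*$ tracks $x\bmod V_{J^*}$. If $\mathcal E(S)>\mathcal E(S\setminus\{i\})$, monotonicity forces $i\in J^*$, so $O_ix$ is tracked.

Now suppose that $S$ does not lose $O_ix$. By restart, the best probability of estimating $O_ix(t)$ within $r$ is nonincreasing in $t$. Hence there are $r,\delta>0$ and estimators with
$$\mathbb P\big(|O_i(\hat x(k)-x(k))|\le r\big)\ge\delta\quad\text{for all integers }k\ge0.$$
For a sufficiently large constant $r'$, the region
$$\{k<\tau\le k+1,\ |y-C_ie^{A(\tau-k)}\hat x(k)|\le r'\}$$
contains on average at least $\delta\nu_i/2$ authentic packets. Put $J=S\setminus\{i\}$. Lemma 1 with $G=Y_S^k$, the chain rule and monotonicity under conditioning give
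$$K_S(k+1)-K_S(k)\ge K_J(k+1)-K_J(k)+c.$$
Thus $\mathcal E(S)>\mathcal E(J)$.

If $S$ is not detectable, split $x=x^\circ+z$ with $V=V_S$. The Gaussian vector $z(t)$ is independent of $(x^\circ,Y_S)$ and its covariance diverges, so $x$ is lost. If $S$ is detectable and all the inequalities are strict, use Lemma 2 to estimate $\Pi x$, and estimate $x-\Pi x$ by zero. Markov's inequality gives (7). ∎

**Theorem 3 (data-rate condition).** If $S$ tracks $x$, then $M(S)>0$. If $S$ is detectable and $M(S)>\eta_S$, then $S$ tracks $x$.

*Proof.* Suppose that $S$ tracks $x$ and that $J\subseteq S$ is not detectable. Then $J\ne S$ and $h_S=0$. Theorem 2 and Lemma 3(a) give
$$0<\mathcal E(S)-\mathcal E(J)\le D(S\setminus J)-h_J.$$
By (4), $M(S)>0$.

For the second statement, take $J^*$ as in the preceding proof. Apply Lemma 3(b) to $S$, and Lemma 3(a) to the pair $(J^*,\varnothing)$:
$$D(S)-h-\eta_S\le\mathcal E(S)=\mathcal E(J^*)\le D(J^*)-h+h_{J^*}.$$
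Hence $D(S\setminus J^*)-h_{J^*}\le\eta_S<M(S)$. By (4), $J^*$ is detectable, so it tracks $x$. ∎

**Proof of Theorem 1.** Part (c) follows from Theorem 3 and $\eta_S\to0$. Part (d) is proved together with sufficiency in (a) and (b).

*Sufficiency in (a).* Fix an attack, a time and a candidate $P^*\supseteq\mathcal C$. The tracker $\xi_{P^*}$ uses benign streams only, so it satisfies (7). Fix a level $j$, and omit the subscript from $r_j,\ell_j,b_j$. Call the gate (6) *distant* if
$$|O_i(e^{Ad}\xi_P[k-d]-x(k))|>c_0r.$$

If $O_ia\ne0$, the analytic function $s\mapsto C_ie^{As}a$ has finitely many zeros in $[0,1]$. By compactness, the measure of $\{s\in[0,1]:|C_ie^{As}a|\le\varepsilon|O_ia|\}$ tends to zero with $\varepsilon$, uniformly in such $a$. The process and measurement noise arising after time $k$ are independent of $\mathcal F_k$ and have bounded variance within the block. We can therefore fix $c_0$, independent of $j$, such that a distant gate contains on average at most $\nu_i/4$ authentic packets, given $\mathcal F_k$.

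Let $\mathcal A_j$ be the event that the following statements hold for the blocks $\max\{0,N-\ell\}\le k<N$. Items 2–4 are required only if $N\ge\ell$.

1. $P^*$ satisfies (T1), all $|x(k+1)-e^Ax(k)|$ are at most $r$, and $|x(N)-\Pi x(N)|\le r$.
2. For every $P$ and benign $i\notin P$, the number of fake packets in the gates is within $\nu_i\ell/8$ of $\kappa_iv_{ij}\ell$.
3. For every $i\notin P^*$, the gates of $P^*$ contain at least $3\nu_i\ell/4$ authentic packets.
4. For every $P$ and benign $i\notin P$, the distant gates contain fewer than $3\nu_i\ell/8$ authentic packets.

Item 1 is controlled by (7), Gaussian tails and a union bound. In item 2, each gate is $\mathcal F_k$-measurable and has fixed volume, so the total count is exactly Poisson. Since $\ell/v_{ij}\ge cr$, the failure probability is at most $ce^{-c'r}$.

For item 3, at least $7\nu_i\ell/8$ authentic packets are sent, except with probability $e^{-c\ell}$. By Markov's inequality, the probability that more than $\nu_i\ell/8$ of them miss the gates is at most eight times the largest miss probability of a single packet. The latter obeys a bound of the form (7).

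For item 4, let $n_k$ be the authentic count in gate $k$ if that gate is distant, and zero otherwise. Its conditional mean is at most $\nu_i/4$, and it is dominated by a Poisson variable independent of $\mathcal F_k$. Thus $\mathbb E[e^{\theta n_k}\mid\mathcal F_k]\le1+\theta\nu_i/4+c\theta^2$ for $0\le\theta\le1$. Chernoff's bound gives a failure probability of at most $ce^{-c'\ell}$.

Altogether, for every $\alpha>0$,
$$\mathbb P(\mathcal A_j^c)\le c_\alpha j^{-\alpha},\qquad\text{and}\qquad \mathbb P(\mathcal A_j^c)\le c_\alpha2^{-\alpha j}\ \text{ if }h=0. \tag{8}$$

On $\mathcal A_j$, items 1–3 show that $P^*$ passes level $j$. Let $P$ be any candidate that passes, and let $i\notin P\cup\mathcal C$. If $N\ge\ell$, then (T2) and item 2 put at least $3\nu_i\ell/8$ authentic packets in its gates. By item 4, some block $k$ in the window satisfies
$$|O_i(e^{Ad}\xi_P[k-d]-x(k))|\le c_0r.$$
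If $N<\ell$, this inequality holds with $k=0$.

Propagate it to time $N$, using (T1), item 1 and the invariance of $\ker O_i$. With $\Gamma_j=\sup_{0\le s\le\ell_j+d}\|e^{As}\|$, we obtain
$$|O_i(\xi_P[N]-x(N))|\le c\,\ell_jb_j\Gamma_j.$$
The set $\mathcal I\setminus(P\cup\mathcal C)$ has at least $m-2p$ elements, so it is detectable. Since $\xi_P[N]\in\mathbb U$, item 1 now gives
$$|\xi_P[N]-x(N)|\le c'\ell_jb_j\Gamma_j. \tag{9}$$

On $\bigcap_{j'\ge j}\mathcal A_{j'}$ we have $j(\hat P)\le j(P^*)\le j$. Hence $\hat P$ passes level $j$ and satisfies (9). By (8), Algorithm 1 is $d$-secure. If $h=0$, the bound in (9) is at most $2^{cj}$, so (8) also bounds all error moments.

*Necessity in (a).* The attacker can silence any $p$ sensors, so the system must be $p$-sparse trackable.

Suppose that some $S$ with $|S|=m-2p$ is not detectable. Divide its complement into sets $P_1,P_2$ of size $p$. Split $x=x^\circ+z$ with $V=V_S$, and let $z'$ be an independent copy of $z$. An attacker without look-ahead can generate the streams of $P_2$ from $x^\circ+z'$. The sensors in $S$ see neither $z$ nor $z'$. The same data therefore arise when the plant is $x^\circ+z'$ and $P_1$ is attacked in the same way. A secure estimator would make $z-z'$ bounded in probability, which is false.

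*Sufficiency in (b).* We use the subset selection of [4]. Run a tracker for every set of $m-2p$ sensors. Choose a candidate $P$ that minimizes the diameter of the estimates from the sets disjoint from $P$, and output one of these estimates.

Let $\epsilon$ be the largest error among the trackers that use only benign sensors. The chosen diameter is at most $2\epsilon$, and the chosen family contains one such tracker. The output error is therefore at most $3\epsilon$. Now apply (7).

*Necessity in (b).* Suppose that some $S$ with $|S|=m-2p$ does not track $x$, and define $P_1,P_2$ as before. Fix $t$. Given $Y_S^t$, draw a conditionally independent copy $(x',Y'_{P_1},Y'_{P_2})$ of $(x,Y_{P_1},Y_{P_2})$ on $[0,t]$.

The data $(Y_S,Y_{P_1},Y'_{P_2})$ arise from the plant $x$ under an attack on $P_2$. By symmetry, they also arise from the plant $x'$ under an attack on $P_1$. If the estimate is within $r$ of both states, then $|x'(t)-x(t)|\le2r$. But $x'(t)$ is a randomized estimator based on $Y_S^t$, so this event has vanishing probability by Theorem 2. One of the two attacks thus causes an error above $r$ with probability at least $1/2-o(1)$ as $t\to\infty$. ∎

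**Remark 1.** The last attack needs look-ahead $t$ only. When the condition in (a) holds but that in (b) fails, every finite buffer length is safe, yet no error bound holds for all buffer lengths at once.

### D. Heavy flooding and bounded covariance

Call $S$ *immune* if it tracks $x$ for every choice of the flood intensities.

**Theorem 4.**

(a) Suppose that all sensors are scalar. A set $S$ is immune if and only if it is detectable and, for every $J\subsetneq S$, some $i\in S\setminus J$ satisfies
$$\sup_{t\ge0}|C_ie^{At}a|<\infty\quad\text{for all }a\in V_J. \tag{10}$$
In this case $h=0$.

(b) Suppose that the system is $2p$-sparse detectable, and let $\alpha\ge1$. There is a constant $c$, depending only on $\alpha$, $A$, $Q$ and the $C_i,R_i$, with the following property. If $\nu_i\ge c(1+\sqrt{\kappa_i})$ for all $i$, some $\infty$-secure estimator has a uniformly bounded error moment of order $\alpha$.

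*Proof.* See Appendices C and D. ∎

The square root in (b) cannot be improved when $h>0$. Indeed, (2) gives $D_i\le\nu_i^2\|\varphi_i\|_2^2/(2\kappa_i)$, while Theorem 3 requires $D(\mathcal I)>h$.

## IV. Examples

**Unstable scalar plant.** Let $A=a>0$, with $m$ identical sensors, $C_i=1$ and $D_i=D$. For small $Q$, the condition is $(m-p)D>a$ with a finite buffer and $(m-2p)D>a$ with unbounded back-dating. If $D\le a<(m-p)D$, every single sensor loses the state. No design that needs bounded local errors, such as the median fusion of [1], can then be applied. Algorithm 1 is nevertheless secure.

**Repeated eigenvalue.** Let $A=aI_2$ with $a>0$, take three scalar sensors with pairwise independent rows, and let $p=0$. For small $Q$, the state can be tracked exactly when $D_i+D_j>a$ for every pair $i\ne j$ and $D_1+D_2+D_3>2a$.

**Double integrator.** Suppose that each sensor measures either position or velocity, and let $Q\succ0$ be arbitrary. By Theorem 4(a), a set is immune exactly when it contains both types. With a finite buffer, bounded covariance is therefore achievable at every flood intensity if and only if there are at least $2p+1$ position sensors and $p+1$ velocity sensors. With unbounded back-dating, $2p+1$ of each type are necessary and sufficient. The velocity sensors are indispensable, although the position sensors alone make the system $2p$-sparse observable.

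## Appendix

### A. Proof of Lemma 2

Assume $S\ne\varnothing$, and pass to the quotient so that $V_S=0$. Put $\nu=\sum_{i\in S}\nu_i$. The likelihood ratio of a path $x'$ against $\mathbb P^0$ on $(s,t]$ is
$$\Lambda^S_{s,t}(x')=e^{-\nu(t-s)}\prod_{i\in S}\ \prod_{(\tau,y)\in Y_i,\ s<\tau\le t}\Big(1+\frac{\nu_i}{\kappa_i}\varphi_i(y-C_ix'(\tau))\Big)\ \ge\ e^{-\nu(t-s)}.$$

The residual points $(\tau,y-C_ix(\tau))$ form independent Poisson processes with intensities $\kappa_i+\nu_i\varphi_i$, and they are independent of $W$. Let $\omega_k$ collect these points and the increments of $W$ on $(k,k+1]$. The $\omega_k$ are i.i.d. For a path $e$ independent of the residual points, the Poisson exponential formula gives
$$\mathbb E\big[\Lambda^{\{i\}}_{0,t}(x+e)^\alpha\,\big|\,e\big]=\exp\int_0^t\psi_{i,\alpha}(C_ie(\tau))\,d\tau, \tag{11}$$
where
$$\psi_{i,\alpha}(b)=-\alpha\nu_i+\int(\kappa_i+\nu_i\varphi_i(y))\Big[\Big(1+\frac{\nu_i}{\kappa_i}\varphi_i(y-b)\Big)^\alpha-1\Big]dy.$$
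For each real $\alpha$ this function is bounded. For $\alpha=1$,
$$\psi_{i,1}(b)=\frac{\nu_i^2}{\kappa_i}\int\varphi_i(y)\varphi_i(y-b)\,dy=\frac{\nu_i^2}{\kappa_i}\|\varphi_i\|_2^2\,e^{-b^\top R_i^{-1}b/4}. \tag{12}$$

Let $x'$ follow the dynamics (1) with independent noise and $x'(s)=x(s)+a$. Write $\mathbb E'$ for the expectation over that noise, and $e=x'-x$. Define
$$Z^S_{s,t}(a)=\mathbb E'\Lambda^S_{s,t}(x').$$
For integers $s<t$, this depends only on $a$ and $\omega_s,\dots,\omega_{t-1}$. Moreover, $Z^S_{0,t}(a)$ is the density of $Y_S^t$ against $\mathbb P^0$ for a plant started at $a$. In particular, $K_S(t)=\mathbb E\log Z^S_{0,t}(0)$.

Let $\langle\cdot\rangle$ denote the average over $x'$ drawn from the posterior given $Y_S^t$. Then $(x',Y_S^t)$ has the law of $(x,Y_S^t)$, which is the Nishimori identity (see [8]).

**Step 1: concentration.** We claim that for integer $t\ge1$ and $\alpha\ge2$,
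$$\|\log Z^S_{0,t}(0)-K_S(t)\|_\alpha\le c_\alpha\sqrt t, \tag{13}$$
$$\log Z^S_{0,t}(a)\ge\log Z^S_{0,t}(0)-\Theta_0-c|a|^2\quad\text{for all }a, \tag{14}$$
where all moments of $\Theta_0$ are bounded in $t$. The same argument applies to every subset of $S$.

Let $\zeta_k=x(k+1)-e^Ax(k)$, and define $\zeta'_k$ from $x'$ in the same way. Let $g$ be the Gaussian density of $\zeta_k$, let $\Sigma\succ0$ be its covariance, and write $|v|_\Sigma^2=v^\top\Sigma^{-1}v$. With $e_0=0$,
$$Z^S_{0,t}(0)=\int\prod_{k=0}^{t-1}m_k(e_k,e_{k+1})\,de_1\cdots de_t,\qquad m_k(a,b)=g(b-e^Aa+\zeta_k)\,\bar\Lambda_k(a,b).$$
Here $\bar\Lambda_k(a,b)\ge e^{-\nu}$ is the $\mathbb E'$-mean of $\Lambda^S_{k,k+1}(x')$ given $e(k)=a$ and $e(k+1)=b$. The kernel $m_k$ depends only on $\omega_k$, and the argument of $g$ equals $\zeta'_k$.

Replace one kernel by any $\tilde m_k(a,b)\ge e^{-\nu}g(b-e^Aa+\zeta_k+v)$, with $v$ independent of $(a,b)$. The integral changes from $Z$ to $\tilde Z=Z\langle\tilde m_k/m_k\rangle$. By Jensen's inequality,
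$$\log Z-\log\tilde Z\le\nu+\langle\log\bar\Lambda_k\rangle+\tfrac12\langle|\zeta'_k+v|_\Sigma^2\rangle\le\Theta_k+|v|_\Sigma^2, \tag{15}$$
where
$$\Theta_k=\nu+\langle\Lambda^S_{k,k+1}(x')\rangle+\langle|\zeta'_k|_\Sigma^2\rangle.$$
For the last step, note that the posterior mean of $\Lambda^S_{k,k+1}$ given the endpoints is its prior second moment divided by $\bar\Lambda_k$, which is at least $\bar\Lambda_k$. The Nishimori identity and (11) bound all moments of $\Theta_k$, uniformly in $k$ and $t$.

Taking $k=0$ and $v=-e^Aa$ proves (14). Next, replace $\omega_k$ by an independent copy, so that $v=\tilde\zeta_k-\zeta_k$. By (15) and symmetry, $\|\log Z-\log\tilde Z\|_\alpha\le c_\alpha$. The martingale differences $\Delta_k=\mathbb E[\log Z-\log\tilde Z\mid\omega_0,\dots,\omega_k]$ obey the same bound and sum to $\log Z-K_S(t)$. Burkholder's inequality, in the form $\|\sum_k\Delta_k\|_\alpha^2\le c_\alpha\sum_k\|\Delta_k\|_\alpha^2$, gives (13).

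**Step 2: a distant path misses the evidence of some sensor.** For an integer $T$, define the i.i.d. variables
$$U_j=\max_{i\in S}Z^{S\setminus\{i\}}_{jT,(j+1)T}(0).$$
By (13), $\log U_0$ has all moments, and $\mathbb E\log U_0\le\max_iK_{S\setminus\{i\}}(T)+c\sqrt T$. By hypothesis, we can fix $\gamma>0$ and $T$ such that
$$\mathbb E\log(2U_0)\le(\mathcal E(S)-4\gamma)T. \tag{16}$$
We claim that there is a ball $B$ centered at zero with
$$\mathbb E\big[Z^S_{0,T}(a)/U_0\big]\le2\quad\text{for all }a\notin B. \tag{17}$$

It suffices to consider sequences with $|a|\to\infty$ and $a/|a|\to a^*$. Choose $i\in S$ with $O_ia^*\ne0$, and put $J=S\setminus\{i\}$. Then $|C_ie(\tau)|\to\infty$ for all but finitely many $\tau\in[0,T]$. By (12),
$$\chi:=\exp\int_0^T\psi_{i,1}(C_ie)\,d\tau\to1\quad\text{boundedly}.$$
Average over the residual points of sensor $i$. The likelihood ratio $Z^J_{0,T}(a)/Z^J_{0,T}(0)$ has mean one, so
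$$\mathbb E\frac{Z^S_{0,T}(a)}{U_0}\le\mathbb E\frac{Z^S_{0,T}(a)}{Z^J_{0,T}(0)}=1+\mathbb E\,\mathbb E'\Big[\frac{\Lambda^J_{0,T}(x')}{Z^J_{0,T}(0)}(\chi-1)\Big].$$
The last fraction is bounded in $L^2$, by (11) and $Z^J_{0,T}(0)\ge e^{-\nu T}$. The Cauchy–Schwarz inequality proves (17). The same bounds show that the left side of (17) is bounded on $B$.

**Step 3: the last visit to the ball.** Let $N=\lfloor t/T\rfloor$, and draw the path $x'$ from the posterior given $Y_S^{NT}$. Let $L$ be the least $\ell\ge0$ with $e((N-\ell)T)\in B$. It exists because $e(0)=0$.

For $\ell\ge1$ and $k=N-\ell$, the Markov property gives
$$\langle\mathbf 1_{L=\ell}\rangle\le\frac{\int Z^{\rm far}(a)\,\mu(da)}{\int Z^S_{kT,NT}(a)\,\mu(da)}. \tag{18}$$
Here $\mu$ is the posterior law of $e(kT)$ based on $Y_S^{kT}$, conditioned on $B$. It depends only on the noise before $kT$. The quantity $Z^{\rm far}$ is the part of $Z^S_{kT,NT}$ contributed by paths with $e(jT)\notin B$ for $k<j\le N$.

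Integrate out the independent blocks from last to first. Every block except the first starts outside $B$, so (17) yields
$$\mathbb E\Big[\int Z^{\rm far}d\mu\Big/\prod_{j=k}^{N-1}2U_j\Big]\le c. \tag{19}$$
For every $\alpha$, the following three bounds hold outside an event of probability $c_\alpha\ell^{-\alpha}$:
$$\prod_j2U_j\le e^{(\mathcal E(S)-3\gamma)\ell T},\qquad \int Z^{\rm far}d\mu\le e^{\gamma\ell T}\prod_j2U_j,\qquad \inf_{a\in B}Z^S_{kT,NT}(a)\ge e^{(\mathcal E(S)-\gamma)\ell T}.$$
They follow from (16), from (19), and from (13)–(14), respectively. When they hold, (18) is at most $e^{-\gamma\ell T}$. Therefore $\mathbb P(L=\ell)\le c_\alpha\ell^{-\alpha}$ for every $\alpha$, uniformly in $t$.

On $\{L=\ell\}$, we have $e(kT)\in B$ and
$$e(t)=e^{A(t-kT)}e(kT)+G'_k-G_k, \tag{20}$$
where $G_k=x(t)-e^{A(t-kT)}x(kT)$, and $G'_k$ is defined from $x'$ in the same way. By the Nishimori identity, each is a centered Gaussian vector. Their standard deviations and $\|e^{A(t-kT)}\|$ grow at most exponentially in $\ell$. They grow at most polynomially if no eigenvalue has positive real part. Summing over $\ell$ with the Cauchy–Schwarz inequality gives the asserted moment bounds for $e(t)$.

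Finally, use the coordinatewise posterior median as the estimator. Since $x$ and $x'$ are conditionally i.i.d., each coordinate of its error has tail probabilities at most twice those of the same coordinate of $e(t)$. ∎

### B. Proof of Lemma 3

(a) Work modulo $V_S$. By (5),
$$I(x;Y^t_{S\setminus J}\mid Y^t_J)=tD(S\setminus J)-K_S(t)+K_J(t). \tag{21}$$
Let $V$ be the spectral subspace of $A|_{V_J/V_S}$ for the open right half-plane. Then $\operatorname{tr}(A|_V)=h_J-h_S=:h'$. If $V=0$, the claim follows because (21) is nonnegative.

Otherwise, split $x=x^\circ+z$ along $V$, and let $\theta=z(1)$. Let $G$ consist of $x^\circ$ and the noise increments driving $z$ after time 1. Then $\theta$ has a bounded density on $V$ and is independent of $(G,Y_J^t)$. For $t\ge1$, the vector $x(t)-e^{A(t-1)}\theta$ is a function of $G$.

Given $\delta>0$, choose $r$ such that the tracking error is at most $r$ with probability at least $1-\delta$, for all $t$. This event confines $\theta$ to a set determined by $(G,Y_S^t)$, of volume at most $ce^{-h't}$. Under the product of the laws of $\theta$ and $(G,Y_S^t)$, its probability is at most $c'e^{-h't}$. Data processing gives
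$$(1-\delta)h't-c\le I(\theta;G,Y_S^t)=I(\theta;Y^t_{S\setminus J}\mid G,Y^t_J)\le I(x;Y^t_{S\setminus J}\mid Y^t_J).$$
Use (21), divide by $t$, and let $t\to\infty$ and then $\delta\to0$.

(b) Revealing which packets are authentic can only increase $I(x;Y_S^t)$. So can replacing the initial state by an independent $\mathcal N(0,X_S)$ vector. Make both changes.

Given the sampling times, let $\Omega(t)$ be the inverse error covariance of the Kalman filter, so that $\Omega(0)=\bar\Omega:=X_S^{-1}$. Between samples,
$$\dot\Omega=-\Omega A-A^\top\Omega-\Omega Q\Omega.$$
A sample of sensor $i$ adds $C_i^\top R_i^{-1}C_i$ to $\Omega$. It contributes half the jump of $\log\det\Omega$ to the mutual information. Therefore
$$I(x;Y_S^t)\le\tfrac12\,\mathbb E\log\frac{\det\Omega(t)}{\det\bar\Omega}+\int_0^t\Big(\operatorname{tr}A+\tfrac12\operatorname{tr}\big(Q\,\mathbb E\Omega(s)\big)\Big)ds.$$
The matrix $\Delta=\bar\Omega-\mathbb E\Omega$ starts at zero and satisfies
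$$\dot\Delta=-\Delta(A+Q\bar\Omega)-(A+Q\bar\Omega)^\top\Delta+\mathbb E[(\Omega-\bar\Omega)Q(\Omega-\bar\Omega)].$$
Hence $\Delta\succeq0$. Concavity of $\log\det$ and the Riccati equation give
$$I(x;Y_S^t)\le t\big(\operatorname{tr}A+\tfrac12\operatorname{tr}(Q\bar\Omega)\big)=\tfrac t2\operatorname{tr}(F_SX_S).$$
With (5), this proves the inequality.

The eigenvalues of $A-X_SF_S$ form the stable half of the spectrum of the Hamiltonian matrix
$$\begin{bmatrix}A^\top&-F_S\\-Q&-A\end{bmatrix}.$$
As $Q\to0$, this spectrum tends to the union of the spectra of $A$ and $-A$. Thus $\operatorname{tr}(F_SX_S)\to\operatorname{tr}A+\sum_\lambda|\operatorname{Re}\lambda|=2h$, where the sum is over the eigenvalues of $A$. ∎

### C. Proof of Theorem 4(a)

*Necessity.* Detectability is necessary by Theorem 2. Suppose that, for some $J\subsetneq S$, condition (10) fails for all $i\in S\setminus J$. Split $x=x^\circ+z$ with $V=V_J$, and let $z'$ be an independent copy of $z$. Condition on $x^\circ$, and apply Jensen's inequality and (11) to the plant $z$. This gives
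$$K_S(t)-K_J(t)\le\mathsf K(Y^t_{S\setminus J}\mid x^\circ,Y_J^t)\le\log\mathbb E\exp\int_0^tf(z'-z)\,d\tau,$$
where $f(a)=\sum_{i\in S\setminus J}\psi_{i,1}(C_ia)$.

An unbounded function $C_ie^{At}a$ has a leading term $t^ke^{\lambda t}u(t)$. Here $u$ is a nonzero sum of sinusoids and constants, and either $\lambda>0$, or $\lambda=0$ and $k\ge1$. Since $u$ has positive mean square, the variance $\sigma_i^2(t)$ of $C_iz(t)$ is at least $ct^3$ for large $t$. By (12), for every initial value of $z'-z$,
$$\mathbb E\int_0^\infty f(z'-z)\,d\tau\le\sum_{i\in S\setminus J}\frac{\nu_i^2}{\kappa_i}\int_0^\infty\frac{d\tau}{\sqrt{4\pi(R_i+\sigma_i^2(\tau))}}.$$
The right side is at most $1/2$ for sufficiently large flood intensities. The Markov property then bounds the $k$-th term in the series for $\mathbb E\exp\int f$ by $2^{-k}$, which is Khasminskii's argument. Hence $K_S(t)-K_J(t)\le\log2$ and $\mathcal E(S)=\mathcal E(J)$. By Theorem 2, $S$ does not track $x$.

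*Sufficiency.* Start from $J=\varnothing$ and add one sensor at a time. The induction hypothesis is that $J$ tracks $\bar x=x\bmod V_J$, and that $A$ has no eigenvalue with positive real part on this quotient. Choose $i$ as in (10), and put $J'=J\cup\{i\}$.

Use coordinates $(\bar x,z)$ for $x\bmod V_{J'}$, where now $z\in V_J/V_{J'}$. Then
$$dz=(A_0z+A_1\bar x)\,dt+dw_0,$$
with $w_0$ a Wiener process. The map $O_i$ is injective on $V_J/V_{J'}$, so (10) shows that $e^{A_0t}$ is bounded. This extends the spectral hypothesis to $J'$. By Theorem 2, it remains to prove $\mathcal E(J')>\mathcal E(J)$.

Let $\epsilon(t)=\bar x(t)-\mathbb E[\bar x(t)\mid Y_J^t]$ and $\beta(t)=\mathbb E|\epsilon(t)|^2$. The function $\beta$ is nondecreasing by restart. It is bounded by Theorem 2, applied to the quotient.

For $t\ge L$, let $\epsilon_L(t)$ be the corresponding error when $\mathcal F_{t-L}$ is also revealed. It is centered and depends only on the noise in $(t-L,t]$. Orthogonality of conditional expectations gives $\mathbb E|\epsilon(t)-\epsilon_L(t)|^2=\beta(t)-\beta(L)$. Thus, for any deterministic matrix function with $\|g\|\le1$ and any interval of length at most $T$,
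$$\Big\|\int g(\tau)\epsilon(\tau)\,d\tau\Big\|_2\le cL+c\sqrt{LT}+T\sqrt{\beta(\infty)-\beta(L)}.$$
With $L=\sqrt T$, the right side is $o(T)$.

Let $\hat z$ solve $\dot{\hat z}=A_0\hat z+A_1\mathbb E[\bar x(t)\mid Y_J^t]$ with $\hat z(0)=0$, and put $\delta=z-\hat z$. The preceding bound provides $w=w(T)\ge1$, with $w=o(T)$, such that
$$\|\delta(s+\tau)-e^{A_0\tau}\delta(s)\|_2\le w\quad\text{for all }s\ge0,\ 0\le\tau\le T.$$
Round $\delta(kT)/w$ to an integer vector $u_k$. The difference between $u_{k+1}$ and the rounding of $e^{A_0T}u_k$ has bounded second moment, and hence bounded entropy. So $u=(u_0,\dots,u_{N-1})$ has entropy at most $cN$, with $c$ independent of $T$.

On $(kT,(k+1)T]$, estimate $z(t)$ by $\hat z(t)+we^{A_0(t-kT)}u_k$. In this way $(Y_J^{NT},u)$ predicts the authentic values of sensor $i$ with root-mean-square error at most $cw$. A strip of width $c'w$ around the prediction contains on average at least $\nu_iNT/2$ authentic packets. Because the sensor is scalar, the strip has volume $c'wNT$. Lemma 1 gives
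$$K_{J'}(NT)-K_J(NT)\ge\mathsf K(Y_i^{NT}\mid Y_J^{NT},u)-cN\ge N(c''T/w-c).$$
The last factor is positive for large $T$, so $\mathcal E(J')>\mathcal E(J)$. The induction ends at $J=S$, where detectability gives tracking of $x$ and $h=0$. ∎

### D. Proof of Theorem 4(b)

It suffices to estimate each $O_ix$ from sensor $i$ alone with a bounded moment of order $\alpha$. Every detectable set then has such an estimator of $x$, and the selection rule in Theorem 1(b) preserves the bound.

Fix the sensor, omit its index, and pass to its observable quotient. By adding fake packets, the estimator can raise $\kappa$ to $\max\{\kappa,5\nu\|\varphi\|_\infty\}$. Averaging the final estimate removes this randomization. Put $\beta=\nu^2/\kappa$, using the new value of $\kappa$. The hypothesis makes $\beta$ as large as desired.

For $0<\theta\le1/4$, use $(1+s)^{-\theta}\le1-\theta s+\theta(1+\theta)s^2/2$, valid for $s\ge0$, together with $\nu\varphi/\kappa\le1/5$. This gives
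$$\psi_{-\theta}(b)\le-\theta\beta\|\varphi\|_2^2\big(e^{-b^\top R^{-1}b/4}-\tfrac34\big)\le-\theta c_1\beta\,(1-b^\top R^{-1}b),\qquad c_1=\tfrac14\|\varphi\|_2^2. \tag{22}$$

Put $\lambda=\sqrt\beta$. For a fixed true path, add the drift $-(A+\lambda I)(x'-x)$ to $x'$, and write $\mathbb E''$ for the resulting expectation. Girsanov's formula and Jensen's inequality give
$$\log Z_{0,t}(a)\ge\mathbb E''\Big[\log\Lambda_{0,t}(x')-\tfrac12\int_0^t|Q^{-1/2}(A+\lambda I)e|^2d\tau\Big].$$
When the true path is also averaged, $\tilde e=Q^{-1/2}e$ has generator $\nabla^2-\lambda\tilde e\cdot\nabla$ and is independent of the residual points. Jensen's inequality, (11) and (22) yield, for $\lambda\ge1$,
$$\mathbb E\,Z_{0,t}(a)^{-\theta}\le e^{-\theta c_1\beta t}\,\mathbb E\,\mathbb E''\exp\Big(\theta c_2\lambda^2\int_0^t|\tilde e|^2d\tau\Big),$$
where $c_2$ depends only on $A,C,Q,R$. Fix $\theta=\min\{1/4,1/(4c_2)\}$. With $n$ now the dimension of the quotient, Itô's formula shows that
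$$\exp\Big(\frac\lambda4|\tilde e(t)|^2+\frac{\lambda^2}4\int_0^t|\tilde e|^2d\tau-\frac{n\lambda t}2\Big)$$
is a positive local martingale. Therefore, for $a$ in any fixed ball,
$$\mathbb E\,Z_{0,t}(a)^{-\theta}\le ce^{-\sigma t},\qquad \sigma=\theta c_1\beta-\tfrac n2\sqrt\beta. \tag{23}$$

Apply (17)–(19) with one sensor, $T=1$ and $U_j=1$. These bounds do not use (16). The numerator in (18) has mean at most $c2^\ell$. By convexity, the denominator satisfies (23) with $t=\ell$. Distinguish whether the denominator exceeds $e^{\sigma\ell/(2\theta)}$. For $\sigma>0$, this gives
$$\mathbb P(L=\ell)\le c\,(2e^{-\sigma/2})^\ell.$$
Since $\sigma\to\infty$ as $\beta\to\infty$, this decay dominates the exponential growth in (20) once $\beta$ is large enough. The required size of $\beta$ depends only on $\alpha,A,C,Q,R$. The moment of order $\alpha$ is then bounded. ∎
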